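# The exact minimax risk for expectations in graphical models whose cliques meet in single vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a density on a cube that factors over known cliques, with log-factors of common Hölder smoothness $s$. Assume that two cliques share at most one vertex and that shared vertices are $q$-dimensional. For every $s>0$ we determine the local asymptotic minimax risk, over all estimators, for the expectation of a square-integrable function. It is the information bound of a larger model, in which a connected family of $r\ge2$ cliques is merged whenever $s\le q/(r-1+\sqrt{(r-1)^2+4\kappa})$. Here $\kappa$ is a covering number for the cut vertices of the family. At the finitely many critical values of $s$, the radius of the Hölder ball must tend to infinity. The upper bound extends to arbitrary cliques. We also give models in which no U-statistic of order $n^{o(1)}$ attains the minimax risk.

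**Keywords:** conditional independence, cut norm, local asymptotic minimax risk, Markov random field, U-statistic

**AMS Subject Classifications:** Primary: 62G05; Secondary: 62G20, 62H22

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with distribution $P$ on $[0,1]^d$, and let $f$ be square-integrable. The quantity to be estimated is $Pf=\int f\,dP$. Suppose the density is known to factor as
$$p(x)\propto\exp\Big(\sum_{C\in\mathcal C}\theta_C(x_C)\Big),\tag{1.1}$$
with unknown functions $\theta_C$ of Hölder smoothness $s$. The sets $C\subset\{1,\dots,d\}$ are called *cliques*. We assume that no clique contains another and that at least two cliques intersect.

For a family $\mathcal A$ of sets of coordinates, let $L(\mathcal A)$ be the space of sums of square-integrable functions of $x_A$, $A\in\mathcal A$. Let $\sigma^2(\mathcal A,P)$ be the variance of the $L_2(P)$-projection of $f$ onto $L(\mathcal A)$. The information bound in model (1.1) is $\sigma^2(\mathcal C,P)$. It can be far below the variance of the empirical estimator.

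Müller, Schick and Wefelmeyer (2011) attain this bound for three variables, two of them conditionally independent given the third, when the densities are twice differentiable. They name graphical models as an application. We ask how much of the promised variance reduction can be realized for a given graph and a given smoothness.

The answer requires some definitions. Put
$$q=\max\{|C\cap D|:C,D\in\mathcal C,\ C\ne D\}.$$
A *cut* of a family $S\subset\mathcal C$ is a partition into two nonempty sides $S_1,S_2$. Its *interface* is $(\bigcup S_1)\cap(\bigcup S_2)$. The cut is *narrow* if its interface has at most $q$ elements. A nonempty family is *connected* if none of its cuts has an empty interface.

A subfamily $S_0$ *anchors* a connected family $S$ if each side of each narrow cut contains a member of $S_0$ that meets the interface. Let $\kappa(S)$ be the least size of such a subfamily, and set
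$$\alpha(S)=\big(|S|-\kappa(S)\big)\frac{s}{2s+q}+\kappa(S)\frac sq .\tag{1.2}$$
We call a connected family $S$ *hidden* if $\alpha(S)\le1/2$, and write
$$\mathcal E=\Big\{\bigcup S:S\text{ hidden}\Big\}.$$
A single clique is always hidden. For $|S|\ge2$ the condition reads
$$s\le\frac{q}{|S|-1+\sqrt{(|S|-1)^2+4\kappa(S)}}.\tag{1.3}$$

Finally, a family is *simple* if the nonempty intersections of two of its members all have $q$ elements and are pairwise equal or disjoint. We call these intersections *vertices*. When each node of a graph carries $q$ coordinates, the pairwise model on the graph has a simple $\mathcal C$. So does the Markov random field, provided each edge lies in exactly one maximal clique. The cliques may be arbitrarily large.

Our main result is Theorem 3.2. It shows that *for simple $\mathcal C$ the local asymptotic minimax risk equals $\sigma^2(\mathcal E,P)$*. If equality occurs in (1.3), the radius of the Hölder ball must tend to infinity. The upper bound, Theorem 2.1, holds for every $\mathcal C$.

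Formula (1.2) has the following interpretation. Rough factors can carry oscillations that cancel in their product and leave an interaction which the graph appears to forbid. An oscillation in a $q$-dimensional vertex can be learned if its amplitude exceeds $n^{-s/(2s+q)}$, whatever the dimension of the clique. At a narrow cut, neighbouring observations reveal the cancellation unless the oscillation is finer than their spacing. This limits the amplitude to $n^{-s/q}$. The interaction matters when the product $n^{-\alpha(S)}$ of the amplitudes reaches $n^{-1/2}$.

That information bounds may be unattainable goes back to Bickel and Ritov (1988), Ritov and Bickel (1990) and Robins and Ritov (1997). See Shah and Peters (2020) for the related testing problem. Efficient influence functions under graphical restrictions are studied by Rotnitzky and Smucler (2020) and Chang et al. (2026). Rates for estimating the density are governed by the largest clique (Stone 1994; Vandermeulen, Tai and Aragam 2024). The usual $n^{-1/4}$ condition for one-step estimators therefore requires $s>\max|C|/2$.

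Closest to our work is the theory of higher-order influence functions of Robins et al. (2008, 2009) and Liu, Mukherjee, Newey and Robins (2017). It gives the sharp smoothness condition for doubly robust functionals. This corresponds to two cliques and to the value $q/4$ in (1.3), which is thus not new. Our result gives the exact risk below that value.

There, U-statistics alone do not suffice. In a model with $r\ge4$ cliques, Proposition 4.4 shows that U-statistics of fixed order gain nothing over the empirical estimator for $s<q/4$, although the limiting minimax risk is zero for all $s>q/(2r-2)$. The additional ingredient is a preliminary estimator that is accurate in a cut norm at all resolutions.

Section 2 describes the estimator and its expansion. Section 3 states the lower bound and the main result. Section 4 contains examples. The proofs are in Sections 5 and 6.

## 2. Stochastic expansion of the estimator

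Let $\|a\|_s$ be the Hölder norm, that is, the maximum of the sup-norms of the derivatives of order less than $s$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$. Let $\mathcal P(M)$ consist of the distributions (1.1) with $\|\theta_C\|_s\le M$ for all $C$. Inner products and $L_2$-norms refer to Lebesgue measure $\lambda$. Put
$$m=\lfloor q/(2s)\rfloor+1,\qquad \nu_n=n^{-1/2}\log n,\qquad\delta_n=n^{-\min\{1/4,\,s/(8d)\}},$$
and choose integers $J$ and $j_n$ with $2^{Jq}\asymp n/\log n$ and $2^{j_n}\asymp\log n$.

Let $\Pi_j$ be the orthogonal projection onto the functions that, on each dyadic cube of side $2^{-j}$, are polynomials of degree at most $\lceil s\rceil$ in each coordinate. It also acts on finite measures. Let $\mathcal G$ be the set of products $\prod_{|W|\le q}g_W(x_W)$ with $|g_W|\le1$. Define
$$\|a\|_\square=\sup_{g\in\mathcal G}|\langle g,a\rangle|,\qquad |a|_*=\sup_{j\ge0}2^{-jq/2}\|\Pi_ja\|_\square .$$
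The first is a version of the cut norm of Frieze and Kannan (1999).

Lemma 5.2 constructs a preliminary estimator $\hat p$ from the first $O(n/\log n)$ observations. Its logarithm belongs to $L(\mathcal C)$, and it need not integrate to one. For a positive weight $w$, let $f_w$ be the projection of $f$ onto $L(\mathcal E)$ in $L_2(w\lambda)$. Set
$$u=p/\hat p-1,\qquad\psi=\Pi_{j_n}\big((f-f_{\hat p})\hat p\big).$$
The average of $f-\psi/\hat p$ over new observations has bias $-\langle\psi,u\rangle$. We correct it as follows.

On $L_2[0,1]$ write the identity as a sum $Q^0+Q^1+Q^2$ of orthogonal projections. Here $Q^0$ projects onto the constants, and $Q^0+Q^1$ onto the piecewise polynomials of degree at most $m\lceil s\rceil$ on the grid of mesh $2^{-J}$. For a *type* $\tau\in\{0,1,2\}^d$ put $Q_\tau=\bigotimes_iQ^{\tau_i}$ and $A(\tau)=\{i:\tau_i\ne0\}$. Call types $\tau^1,\dots,\tau^k$ *admissible* if in each coordinate at most one of them equals 2, and
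$$\sum_{b\in B}|A(\tau^b)|-\Big|\bigcup_{b\in B}A(\tau^b)\Big|\le q(|B|-1),\qquad\emptyset\ne B\subset\{1,\dots,k\}.\tag{2.1}$$
For $k\le m$ define the restricted product
$$N_k(a_1,\dots,a_k)=\sum_{\tau^1,\dots,\tau^k\text{ admissible}}\ \prod_{b=1}^kQ_{\tau^b}a_b .$$
Thus $N_1$ is the identity. Write $a_B=(a_b)_{b\in B}$. Define symmetric multilinear maps by $G_1(a)=a$ and
$$G_k(a_1,\dots,a_k)=-\sum_{|\pi|\ge2}N_{|\pi|}\big(G_{|B|}(a_B):B\in\pi\big),\tag{2.2}$$
where $\pi$ runs through the partitions of $\{1,\dots,k\}$.

By Lemma 5.1, the form $\langle\psi,G_k(a_1,\dots,a_k)\rangle$ has a symmetric square-integrable kernel $g_k$. Let $U_k$ be the U-statistic, based on the remaining observations, with kernel
$$(y_1,\dots,y_k)\mapsto\int g_k\,d\bigotimes_{b=1}^k\big(\Delta_{y_b}/\hat p(y_b)-\lambda\big),$$
where $\Delta_y$ is the point mass at $y$. With $\mathbb P'$ the empirical distribution of the same observations, our estimator is
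$$\mathbb T=\mathbb P'(f-\psi/\hat p)-\sum_{k=2}^m\frac{U_k}{k!}.$$

**Theorem 2.1:** *For every $\mathcal C$, every $s,M>0$ and every square-integrable $f$,*
$$\sup_{P\in\mathcal P(M)}nE_P\Big[\Big(\mathbb T-\frac1n\sum_{i=1}^nf_p(X_i)\Big)^2\Big]\to0 .$$
*In particular, $n^{1/2}(\mathbb T-Pf)$ is asymptotically normal with mean zero and variance $\sigma^2(\mathcal E,P)$.*

**Remark 1:** A hidden family has at most $1+q/(2s)$ members. The sizes of the cliques play no role. For $s>q/2$ we have $m=1$, and no U-statistic is needed.

## 3. Optimality of the estimator

For $P\in\mathcal P(M)$ and $\delta>0$, let $\mathcal P(P,M,\delta)$ be the set of distributions in $\mathcal P(M)$ whose density is within $\delta$ of $p$ in the sup-norm. The local minimax risk is
$$R_n(P,M,\delta)=\inf_{T}\sup_{Q\in\mathcal P(P,M,\delta)}nE_Q[(T-Qf)^2],$$
where the infimum is over all estimators. Let $\mathcal E_0$ consist of the unions of the families that are both hidden and simple.

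**Theorem 3.1:** *Let $\mathcal C$ be arbitrary, $P\in\mathcal P(M_0)$ and $V<\sigma^2(\mathcal E_0,P)$. Then there is an $M$ such that*
$$\liminf_nR_n(P,M,\delta)\ge V\quad\text{for all }\delta>0.$$
*If no connected family has $\alpha(S)=1/2$, this holds for every $M>M_0$.*

By (5.7) below, $\sigma^2(\mathcal E,P)$ is continuous in $p$ for the sup-norm. For simple $\mathcal C$ we have $\mathcal E_0=\mathcal E$. The two theorems therefore give the main result.

**Theorem 3.2:** *Let $\mathcal C$ be simple, $s>0$, $P\in\mathcal P(M_0)$ and $f$ square-integrable. Then*
$$\lim_{M\to\infty}\lim_{\delta\to0}\liminf_{n}R_n(P,M,\delta)=\lim_{M\to\infty}\lim_{\delta\to0}\limsup_{n}R_n(P,M,\delta)=\sigma^2(\mathcal E,P).$$
*If no connected family has $\alpha(S)=1/2$, the same holds for each fixed $M>M_0$.*

**Remark 2:** For arbitrary $\mathcal C$ the bounds still locate the first threshold. A connected pair has $\alpha=2s/q$, and a larger connected family has $\alpha\ge3s/(2s+q)$. Hence $\mathcal E=\mathcal C$ for $s>q/4$, and $\mathbb T$ attains the information bound.

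For $s\le q/4$, a pair $C,D$ with overlap $q$ is hidden and simple. The function $f(x)=\prod_{i\in C\cup D}x_i$ lies in $L(\mathcal E_0)$ but not in $L(\mathcal C)$. Its limiting minimax risk is therefore $\operatorname{Var}_Pf$, which exceeds the information bound at every $P$.

## 4. Examples and discussion

**Example 4.1** Let $Y_1,\dots,Y_r$ be conditionally independent given a $q$-dimensional covariate $Z$. Every cut is narrow, so $\kappa(S)=|S|$ for $|S|\ge2$. Let $f=\sum_Bf_B(Z,Y_B)$ be the Hoeffding decomposition given $Z$. The minimax risk is
$$\operatorname{Var}E(f\mid Z)+\sum_{1\le|B|\le\max\{1,\,q/(2s)\}}E[f_B^2].$$
For $r=2$ and $q=1$ this is the variance of Müller, Schick and Wefelmeyer (2011) if $s>1/4$, and that of the empirical estimator otherwise.

**Example 4.2** Consider a pairwise model with $q$-dimensional nodes. A tree with $r\ge2$ edges has $\kappa=r$ and is hidden when $r\le q/(2s)$. A hidden subgraph with a cycle has a hidden spanning tree, by Remark 1. Thus $L(\mathcal E)$ is generated by the edges and by the connected sets of at most $1+q/(2s)$ nodes.

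**Example 4.3** Take scalar $Y_a$, $q$-dimensional $Z_a$, and the cliques
$$(Y_1,Z_1,Z_2),\quad(Y_2,Z_2,Z_3),\quad(Y_3,Z_3,Z_1,Z_4),\quad(Y_4,Z_4).$$
The only narrow cut of $\mathcal C$ separates the last clique, so $\kappa(\mathcal C)=2$. Let $P$ be uniform, $\varphi(y)=\sqrt{12}\,(y-1/2)$ and $f=\prod_a\varphi(Y_a)$. This function is orthogonal to all functions that omit some $Y_a$. The minimax risk therefore jumps from 1 to 0 at the irrational smoothness $s=q/(3+\sqrt{17})$.

Now take $r\ge4$ scalar responses $Y_a$ and a $q$-dimensional covariate $Z_{ab}$ for each unordered pair $a\ne b$. Let the $a$th clique consist of $Y_a$ and all $Z_{ab}$. Again let $P$ be uniform and $f=\prod_a\varphi(Y_a)$, so that the empirical estimator has risk 1 at $P$. The family $\mathcal C$ has no narrow cut. By Theorem 3.2, the limiting minimax risk is zero exactly when $s>q/(2r-2)$.

**Proposition 4.4:** *In this model let $s<q/4$ and $M,\delta>0$. Suppose $T_n$ is a sum of square-integrable functions, each depending on at most $D_n$ observations, with $\log D_n=o(\log n)$. Then*
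$$\liminf_n\sup_{Q\in\mathcal P(P,M,\delta)}nE_Q[(T_n-Qf)^2]\ge1/8 .$$
*If $D_n$ is bounded, $1/8$ can be replaced by $1$.*

The ratio of the two smoothness requirements is $(r-1)/2$ and hence unbounded. By the low-degree heuristic (Kunisky, Wein and Bandeira 2019), the proposition suggests that attaining the minimax risk is computationally hard. We do not prove this.

Our estimator uses $s$ and $M$, and its preliminary step involves an exhaustive search, so it is not meant for practice. When $\mathcal C$ is not simple and $s\le q/4$, we obtain in general only the bounds $\sigma^2(\mathcal E_0,P)$ and $\sigma^2(\mathcal E,P)$.

## 5. Proof of Theorem 2.1

In this section $c$ denotes constants that depend on neither $n$ nor $P\in\mathcal P(M)$.

Consider the projection, in one coordinate $x_i$, onto piecewise polynomials of bounded degree on a dyadic grid. It has the form
$$a\mapsto\int_0^1K(x_i,t)\,a(\dots,x_i(t),\dots)\,dt,\tag{5.1}$$
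where $x_i(t)$ is the point with relative position $t$ in the grid interval of $x_i$, and $K(\cdot,t)$ is a piecewise polynomial bounded by $c$. For $a\in\mathcal G$ and fixed $t$, the integrand lies in $c\mathcal G$. The projection is self-adjoint, so it is bounded for both $\|\cdot\|_\infty$ and $\|\cdot\|_\square$, uniformly in the grid.

The same follows for $\Pi_j$, for $Q_\tau$, and for the Hoeffding projections
$$H_A=\bigotimes_{i\in A}(I-Q^0)\otimes\bigotimes_{i\notin A}Q^0.$$
The $H_A$ commute with $\Pi_j$ and are bounded for $\|\cdot\|_s$. The space $L(\mathcal A)$ is the sum of the ranges of those $H_A$ for which $A$ lies in a member of $\mathcal A$. In particular it is closed. Assign each subset of a clique to one clique containing it, and let $H^C$ be the sum of the $H_A$ assigned to $C$. Then $H=\sum_CH^C$ is the orthogonal projection onto $L(\mathcal C)$.

The kernel of $\Pi_j$ at a point lies in $c2^{jd}\mathcal G$. This and Taylor's formula give
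$$\|\Pi_ja\|_\infty\le c2^{jd}\|a\|_\square,\qquad\|a-\Pi_ja\|_\infty\le c2^{-js}\|a\|_s.\tag{5.2}$$

Call a multilinear map $\Psi$ *tame* if
$$\|\Psi(a_1,\dots,a_k)\|_\infty\le c\prod_b\|a_b\|_\infty,\qquad\|\Psi(a_1,\dots,a_k)\|_\square\le c\min_b\Big(\|a_b\|_\square\prod_{b'\ne b}\|a_{b'}\|_\infty\Big).$$
Compositions of tame maps are tame. A *tame polynomial* is a sum of boundedly many maps $a\mapsto\Psi(a,\dots,a)$ with $\Psi$ tame.

We use four lemmas. Part (a) of the first is the counting argument for linear hypergraphs; compare Kohayakawa, Nagle, Rödl and Schacht (2010).

**Lemma 5.1:** *(a) The maps $N_k$ and $G_k$ are tame. So is $(a_C)_{C\in S}\mapsto\prod_{C\in S}H^Ca_C$ for $S\subset\mathcal C$.*

*(b) Leave $l\ge1$ arguments of $G_k$ free and fix the others at functions bounded by 1. The resulting map extends to an operator from $L_2([0,1]^{dl})$ to $L_2([0,1]^d)$ with squared norm at most $c2^{Jq(l-1)}$.*

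**Proof of Lemma 5.1:** (a) Suppose $a_b$ depends only on $x_{A_b}$, and any two of the sets $A_b$ share at most $q$ coordinates. Fix the coordinates outside $A_1$. For $g\in\mathcal G$, the function $ga_2\cdots a_k$ of the remaining coordinates is $\prod_{b\ge2}\|a_b\|_\infty$ times an element of $\mathcal G$. Integrating first over $x_{A_1}$ gives
$$\|a_1\cdots a_k\|_\square\le\|a_1\|_\square\prod_{b\ge2}\|a_b\|_\infty.$$
This applies to distinct cliques and, by (2.1), to each term of $N_k$. For $G_k$ use (2.2).

(b) Consider one term of $N_k$. The fixed arguments contribute a bounded multiplier. The free arguments contribute a tensor product, over the $d$ coordinates, of operators
$$F\mapsto\big((Q^{t_1}\otimes\dots\otimes Q^{t_l})F\big)(x,\dots,x).$$
Single out an argument with the largest $t_b$. Every other argument has $t_b\le1$. Its projection has a kernel whose squared $L_2$-norm in the second variable is at most 1 if $t_b=0$, and at most $c2^J$ if $t_b=1$.

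Apply the Cauchy–Schwarz inequality in these variables. If $e$ of the $t_b$ are nonzero, the squared operator norm is at most $c2^{J(e-1)_+}$. By (2.1), the numbers $(e-1)_+$ add up over the coordinates to at most $q(l-1)$. This proves the bound for $N_k$.

The bound passes through (2.2) by induction. Indeed, if the free arguments fall into $l'$ blocks, with $l_1,\dots,l_{l'}$ in each, then $(l'-1)+\sum_b(l_b-1)=l-1$. ∎

Next we construct $\hat p$. A single minimum distance fit in the manner of Yatracos (1985) controls $p-\hat p$. We need to control $p/\hat p-1$, which involves the data-dependent weight $1/\hat p$. We therefore update repeatedly, somewhat as in targeted likelihood (van der Laan and Rubin 2006), using fresh observations each time.

**Lemma 5.2:** *There is an estimator $\hat p$, based on $O(n/\log n)$ observations, with $\log\hat p\in L(\mathcal C)$ and $\|\log\hat p\|_s\le c$, such that with probability at least $1-cn^{-2}$,*
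$$\|u\|_\infty\le c\delta_n,\qquad|Hu|_*\le c\nu_n.\tag{5.3}$$

**Proof of Lemma 5.2:** Let $\mathbb P_0,\mathbb P_1,\dots$ be the empirical distributions of disjoint batches of size $\lfloor n/\log n\rfloor$. We first show that for a fixed function $w$ bounded by $c$,
$$|w\cdot(\mathbb P_t-P)|_*\le c\nu_n\quad\text{with probability at least }1-cn^{-2}.\tag{5.4}$$

By (5.1), for $g\in\mathcal G$ the function $\Pi_jg$ is $c$ times a mixture of elements of $\mathcal G$ whose factors $g_W$ lie in the range of $\Pi_j$. Each such factor ranges over the unit ball of a normed space of dimension at most $c2^{jq}$. By multilinearity we may restrict the factors to nets of a small fixed mesh, losing a factor 2. This leaves at most $\exp(c2^{jq})$ products. For each of them, Hoeffding's inequality bounds the probability of a deviation larger than $z\nu_n2^{jq/2}$ by $2\exp(-z^22^{jq}(\log n)/c)$. Take $z$ large and sum over the products and over $j$ to obtain (5.4).

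All minimizations below are carried out up to an error $\nu_n$ over countable subsets that are dense in the sup-norm, so the choices are measurable.

Take a Hölder ball in $L(\mathcal C)$ that contains $\log p$ for all $P\in\mathcal P(M)$. Let $a_0$ minimize $|e^a\lambda-\mathbb P_0|_*$ over this ball, and put $p_1=e^{a_0}$. On the event (5.4) we have $|p_1-p|_*\le c\nu_n$. Then (5.2) gives
$$\|p_1-p\|_\infty\le c\big(2^{j(d+q/2)}\nu_n+2^{-js}\big)\le c\delta_n$$
for $2^j\asymp n^{1/(8d)}$.

Write $u_t=p/p_t-1$ and
$$\mathcal B_t=\{a\in L(\mathcal C):\|a\|_s\le c_t,\ \|a\|_\infty\le c_t\delta_n^t\},$$
with constants $c_t$ to be chosen recursively. For $t\ge1$ let $a_t$ minimize $|H(\mathbb P_t/p_t-\lambda)-a|_*$ over $\mathcal B_t$, and put $p_{t+1}=p_te^{a_t}$. For each $t$, the Hölder norms of $\log p_t$ and $u_t$ are bounded whatever the data.

We claim that on the events (5.4), applied conditionally with $w=1/p_t$,
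$$\|u_t\|_\infty\le c\delta_n,\qquad|Hu_t-a_t^*|_*\le c\nu_n\ \text{ for some }a_t^*\in\mathcal B_t.$$
For $t=1$ take $a_1^*=Hu_1$. If the claim holds for $t$, then the choice of $a_t$ and (5.4) give $|Hu_t-a_t|_*\le c\nu_n$. Moreover,
$$u_{t+1}=(1+u_t)e^{-a_t}-1=u_t-a_t+b_t,$$
with $\|b_t\|_\infty\le c\delta_n^{t+1}$ and $\|b_t\|_s\le c$. Since $Hu_{t+1}-Hb_t=Hu_t-a_t$, the claim holds for $t+1$ with $a_{t+1}^*=Hb_t$ and $c_{t+1}$ large enough.

Stop at a fixed $t$ with $\delta_n^t\le1/n$ and put $\hat p=p_t$. Then (5.3) follows from $|a_t^*|_*\le c\|a_t^*\|_\infty$. ∎

For $k\le m$ define symmetric multilinear maps $Z_k$ recursively by
$$a_1\cdots a_k=\sum_\pi N_{|\pi|}\big(Z_{|B|}(a_B):B\in\pi\big),\tag{5.5}$$
where the sum is over all partitions. The next proof follows the classical argument that mixed cumulants of independent variables vanish; see Speed (1983).

**Lemma 5.3:** *Split $\{1,\dots,k\}$ into nonempty sets $I_1,I_2$. Suppose the bounded function $a_b$ depends only on $x_{A_i}$ for $b\in I_i$, and $|A_1\cap A_2|\le q$. Suppose also that for $b\in I_1$, in each coordinate of $A_1\cap A_2$, the function $a_b$ is a piecewise polynomial of degree at most $\lceil s\rceil$ on the grid of mesh $2^{-J}$. Then $Z_k(a_1,\dots,a_k)=0$.*

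**Proof of Lemma 5.3:** Write $Z_B=Z_{|B|}(a_B)$. Induction in (5.5) shows that $Z_B$ depends only on $x_{A_i}$ if $B\subset I_i$. It also shows that for $B\subset I_1$, in each coordinate of $A_1\cap A_2$, the function $Z_B$ is a piecewise polynomial of degree at most $|B|\lceil s\rceil$. Here we use that on such functions $Q^2=0$ and $Q^1=I-Q^0$, so that the projections do not raise the degree.

Let $\pi_i$ be a partition of $I_i$. Consider types $\tau^B$, $B\in\pi_1\cup\pi_2$, with $Q_{\tau^B}Z_B\ne0$. We claim that they are admissible if and only if those of $\pi_1$ and those of $\pi_2$ are admissible separately. Necessity is clear. For sufficiency, note that no type from $\pi_1$ equals 2 on $A_1\cap A_2$. Also, for a subfamily with $l_i\ge1$ members from $\pi_i$, the left side of (2.1) is at most $q(l_1-1)+q(l_2-1)+q$. This proves the claim, and hence
$$N(Z_B:B\in\pi_1\cup\pi_2)=N(Z_B:B\in\pi_1)\,N(Z_B:B\in\pi_2).$$

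By induction on $k$, $Z_B=0$ for every proper subset $B$ that meets both $I_1$ and $I_2$. The terms of (5.5) with $|\pi|\ge2$ therefore add up to $\prod_{b\in I_1}a_b\prod_{b\in I_2}a_b$. The remaining term $Z_k(a_1,\dots,a_k)$ must vanish. ∎

Put $G(a)=\sum_{k=1}^mG_k(a,\dots,a)/k!$, and define the polynomials $N(a)$ and $Z(a)$ in the same way.

**Lemma 5.4:** *There is an $\varepsilon>0$ such that, on the event (5.3) and for large $n$, the function $G(u)$ is the sum of an element of $L(\mathcal E)$ and a remainder of cut norm at most $cn^{-1/2-\varepsilon}$.*

**Proof of Lemma 5.4:** The map $h\mapsto\sum_C\log(1+H^Ch)$ is smooth near zero on the Banach space $L(\mathcal C)\cap L_\infty$, and its derivative at zero is the identity. Since $\log(1+u)\in L(\mathcal C)$, the inverse function theorem gives an $h\in L(\mathcal C)$ with $\|h\|_\infty\le c\delta_n$ and
$$u=\prod_C(1+h_C)-1,\qquad h_C=H^Ch .$$
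By Lemma 5.1, $G(u)$ is a tame polynomial in $h$.

*Terms of degree at most $m$.* Relations (2.2) and (5.5) say that $N(G(a))=a$ and $N(Z(\theta))=e^\theta-1$, up to terms of degree greater than $m$. The linear term of $N$ is the identity. Comparing degrees successively, we get $G(e^\theta-1)=Z(\theta)$ to the same order.

Insert $\theta=\sum_C\log(1+h_C)$. The part of $G(u)$ of degree at most $m$ in $h$ is then a linear combination of terms
$$Z_k\big(h_{C_1}^{i_1},\dots,h_{C_k}^{i_k}\big),\qquad i_b\ge1,\quad i_1+\dots+i_k\le m.$$
Let $S$ be the family of distinct cliques in such a term. If $S$ is not connected, the term vanishes by Lemma 5.3. If $S$ is hidden, the term lies in $L(\mathcal E)$. Every connected $S$ with $|S|<m$ is hidden, because $\alpha(S)\le(m-1)s/q\le1/2$. Hence, modulo $L(\mathcal E)$,
$$G(u)=\sum_SZ_m(h_C:C\in S)+F(h).\tag{5.6}$$
Here the sum is over the connected families with $|S|=m$ and $\alpha(S)>1/2$, and $F$ is a tame polynomial whose terms have degree greater than $m$. The maps $(a_C)\mapsto Z_m(H^Ca_C:C\in S)$ are also tame, by (5.5) and Lemma 5.1, because the cliques are distinct.

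*Change of variable.* Put $\xi=Hu$. Then $\xi=h+\Phi(h)$, where
$$\Phi(h)=H\sum_{|S|\ge2}\prod_{C\in S}H^Ch$$
is a tame polynomial without linear term. The iteration $h^{(1)}=\xi$, $h^{(t+1)}=\xi-\Phi(h^{(t)})$ satisfies $\|h-h^{(t)}\|_\infty\le c\delta_n^{t+1}$. So, up to a uniform error $O(1/n)$, the function $h$ is a tame polynomial in $\xi$ with linear term $\xi$. Up to the same error, (5.6) therefore holds with $\xi$ in place of $h$ and with another $F$ of the same kind.

Write $\xi=\sum_{j\ge0}\xi_j$ with $\xi_j=(\Pi_j-\Pi_{j-1})\xi$ and $\Pi_{-1}=0$. Since $\|\xi\|_s\le c$, we get from (5.2) and (5.3) that
$$\|\xi_j\|_\infty\le c\min\{\delta_n,2^{-js}\},\qquad\|\xi_j\|_\square\le c\nu_n2^{jq/2}.$$

*Terms of degree $k>m$.* Choose $s'<s$ with $ms'>q/2$. Then $\|\xi_j\|_\infty\le c\delta_n^{1-s'/s}2^{-js'}$. Expand a term of $F(\xi)$ into levels. Use the cut norm for an argument of lowest level and the sup-norm for the others. The cut norm of the term is at most
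$$c\sum_{j\ge0}\nu_n2^{jq/2}\big(\delta_n^{1-s'/s}2^{-js'}\big)^{k-1}\le c\nu_n\delta_n^{1-s'/s},$$
which is of the required order.

*The remaining terms.* Fix $S$ in (5.6), put $\kappa=\kappa(S)$, and consider $Z_m(H^C\xi_{j_C}:C\in S)$. By Lemma 5.3 this vanishes unless $\{C:j_C>J\}$ anchors $S$. We may thus assume that at least $\kappa$ levels exceed $J$.

Let $j$ be the lowest level. Write $2^{jq}=n^t$ and $\rho=q/(2s+q)$. Using sup-norms throughout gives the bound $c2^{-\kappa Js-(m-\kappa)js}$. Using the cut norm for the lowest level multiplies this bound by $\nu_n2^{j(s+q/2)}$. Up to a power of $\log n$, the smaller of the two bounds is $n^{-e(t)}$, where
$$e(t)=\frac{\kappa s}q+\frac{(m-\kappa)s}{q}\,t+\frac12\Big(1-\frac t\rho\Big)_+ .$$
This function is nondecreasing for $t\ge\rho$. On $[0,\rho]$ its slope is $(m-\kappa-1)s/q-1/2\le0$. Therefore
$$e(t)\ge e(\rho)=\alpha(S)>1/2.$$

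The terms in which some level exceeds a large multiple of $\log n$ add up to $O(1/n)$ in the sup-norm. There are $O(\log^mn)$ other terms. This completes the proof. ∎

**Proof of Theorem 2.1:** Let $w,w'$ be weights between $1/c$ and $c$, and put $e=f_{w'}-f_w$. The normal equations give $\int e^2w'=\int e(f-f_w)(w'-w)$. Hence
$$\|f_{w'}-f_w\|_2\le c\|w'-w\|_\infty.\tag{5.7}$$
By (5.7) and the Arzelà–Ascoli theorem, the functions $(f-f_p)p$ with $P\in\mathcal P(M)$ form a relatively compact subset of $L_2$. On this set $\Pi_{j_n}$ converges uniformly to the identity. Thus on the event (5.3),
$$\|f-\psi/\hat p-f_p\|_2=o(1)\quad\text{uniformly in }P.\tag{5.8}$$

Now condition on $\hat p$. Since $\Pi_{j_n}$ maps $L(\mathcal E)$ into itself, $\psi$ is orthogonal to $L(\mathcal E)$, and in particular to the constants. The mean of $U_k$ is $\langle\psi,G_k(u,\dots,u)\rangle$. The bias of $\mathbb T$ is therefore $-\langle\psi,G(u)\rangle$. By (5.2) we have $|\langle\psi,a\rangle|\le c(\log n)^d\|a\|_\square$. Lemma 5.4 shows that the bias is $o(n^{-1/2})$ on (5.3).

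For the variance write $\Delta_y/\hat p(y)-\lambda=(\Delta_y-P)/\hat p+u\lambda$. Multiplying out gives the Hoeffding decomposition of $U_k$. Its $l$th kernel has $L_2$-norm at most $c$ times that of $g_k$ integrated against $u$ in $k-l$ arguments. Lemma 5.1(b) yields, for $k\ge2$,
$$\operatorname{Var}U_k\le c\sum_{l=1}^kn^{-l}2^{Jq(l-1)}\|u\|_\infty^{2(k-l)}\le\frac cn\Big(\|u\|_\infty^2+\frac1{\log n}\Big).$$

Together with (5.8) and $Pf_p=Pf$, this shows that the conditional second moment of $\mathbb T-\mathbb P'f_p$ is $o(1/n)$ on (5.3). Off this event, which has probability $O(n^{-2})$, the conditional second moment is bounded, because $\|\log\hat p\|_\infty$ and $\|\psi\|_2$ are. Finally, $\mathbb P'$ omits only $o(n)$ observations. Replacing it by the full empirical distribution changes $\mathbb P'f_p$ by $o(n^{-1/2})$ in $L_2$. ∎

## 6. Proofs of Theorem 3.1 and Proposition 4.4

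Priors built from random signs are standard in functional estimation; see Birgé and Massart (1995) and Robins et al. (2009). We use signs on two scales. The coarse signs are removed by a second moment argument of the kind used for spiked matrices (Montanari, Reichman and Zeitouni 2015). The fine signs are removed by a parity argument.

**Proof of Theorem 3.1:** We may assume $V>0$.

*Step 1: a reference experiment.* Polynomials are dense in $L(\mathcal E_0)$. Choose a polynomial $g\in L(\mathcal E_0)$ and a number $\beta\ge2$ such that
$$\gamma^2/I>V,\qquad\text{where}\quad\gamma=\operatorname{Cov}_P(f,g),\quad I=\frac{\beta+1}{\beta-1}Pg^2 .$$
Put $n'=\lceil(\beta+1)n\rceil$. In the reference experiment we observe independent pairs $(X_i,A_i)$, $i\le n'$. Here $X_i$ has distribution $P$, and given $X_i$ the *label* $A_i$ is Bernoulli with mean $(1+tn^{-1/2}g(X_i))/\beta$.

This family is locally asymptotically normal in $t$ with information $I$. By the local asymptotic minimax theorem (Hájek 1972; Le Cam 1972), there are a finite set $F\subset\mathbb R$ and a loss $\ell(z)=\min\{z^2,z_0\}$ such that
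$$\liminf_n\inf_T\max_{t\in F}E_t\,\ell(T-\gamma t)>V.\tag{6.1}$$
Randomized estimators are allowed here.

List each monomial of each $tg/2$, $t\in F$, twice, and call the list $g_1,\dots,g_L$. For every $t\in F$ there is then an $\eta\in\{-1,1\}^L$ with $\sum_l\eta_lg_l=tg$. Each $g_l$ has the form $\prod_{C\in S_l}g_{l,C}(x_C)$, with polynomial factors and with $S_l$ hidden and simple.

*Step 2: links.* Fix $S=S_l$ and an anchoring subfamily $S_0$ of size $\kappa(S)$. Say that two cliques are in the same *branch at a vertex $v$* if they are joined by a chain in $S$ whose consecutive members meet in vertices other than $v$.

Join two cliques by a *coarse link at $v$* if they meet in $v$ and are in the same branch at $v$. If there are several branches at $v$, then each is one side of a narrow cut with interface $v$. Each therefore has a member in $S_0$ that contains $v$. Choose one such member per branch, and join the chosen members pairwise by *fine links at $v$*.

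A link *crosses* $B\subset S$ if exactly one of its ends lies in $B$. The links have two properties.

(i) They connect $S$.

(ii) If a coarse link at $v$ crosses $B$, then so does a coarse link at another vertex.

For (i), two cliques that meet in $v$ are joined either directly or through the chosen members of their branches. For (ii), take a shortest chain that joins the ends of the link and avoids $v$. Its vertices are distinct, so together with the link it forms a cycle with distinct vertices. Each consecutive pair in this cycle is coarsely linked, because the rest of the cycle avoids their common vertex. The cycle crosses $B$ at least twice.

*Step 3: the prior.* Fix a large $\Gamma$ and a small $\zeta>0$. From now on, constants $c$ do not depend on $n$, $\Gamma$ or $\zeta$. Let $b$ be a smooth function with period 1 and values in $[0,1]$ that vanishes near the integers and has $\int_0^1b^2\ge1-\zeta$. Recall that $\rho=q/(2s+q)$.

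For a link $e$ at $v$, put $k_e=\lceil(\Gamma n^\rho)^{1/q}\rceil$ if $e$ is coarse and $k_e=\lceil(\Gamma n)^{1/q}\rceil$ if $e$ is fine. Divide $[0,1]^v$ into $k_e^q$ equal cubes, called cells, and set
$$\phi_e(x)=\omega_{e,\,\text{cell of }x_v}\prod_{i\in v}b(k_ex_i).\tag{6.2}$$
The $\omega$'s are independent symmetric signs, and each $l$ has its own links and signs.

Put $\rho_C=1$ for $C\in S_0$ and $\rho_C=\rho$ otherwise, so that $\sum_{C\in S}\rho_Cs/q=\alpha(S)$. Define
$$h_{l,C}=n^{-\rho_Cs/(2q\alpha(S))}\,g_{l,C}\prod_{e\ni C}\phi_e,\qquad C\in S=S_l,$$
and multiply one of these $|S|$ functions by $\eta_l$. The powers of $n$ multiply to $n^{-1/2}$. Since $\alpha(S)\le1/2$,
$$\|h_{l,C}\|_\infty\le cn^{-s/(2s+q)}=cn^{(\rho-1)/2}.\tag{6.3}$$
Each differentiation of $h_{l,C}$ costs a factor $O(n^{\rho_C/q})$. Hence $\|h_{l,C}\|_s$ is bounded in $n$, and it tends to zero if $\alpha(S)<1/2$.

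Let
$$w=\prod_{C}\Big(1+\sum_{l:\,C\in S_l}h_{l,C}\Big),$$
and let $Q$ have density $wp/Pw$. There is an $M$ such that, for every $\delta$, all these $Q$ lie in $\mathcal P(P,M,\delta)$ for large $n$. If all $\alpha(S_l)<1/2$, any $M>M_0$ will do.

*Step 4: the functional.* Expand $w$ into terms $\prod_l\prod_{C\in B_l}h_{l,C}$ with disjoint $B_l\subset S_l$. A term is linear in the signs of each link of $S_l$ that crosses $B_l$, and it is free of all other signs. By (i), it is nonrandom if each $B_l$ is empty or equal to $S_l$, and it has mean zero otherwise. Thus
$$\bar w:=E_\omega w=1+n^{-1/2}\sum_l\eta_lg_l\chi_l+O(1/n),\tag{6.4}$$
where $\chi_l=\prod_e\phi_e^2$ is nonrandom, lies in $[0,1]$, and has $P(1-\chi_l)\le c\zeta$.

Integrate a random term against a fixed function in $L_2(P)$. By orthogonality of the signs and the Cauchy–Schwarz inequality on each cell, the second moment is $O(n^{\rho-1}n^{-1})$ if a fine link crosses. If a coarse link crosses, then by (ii) we can use pairs of cells at two disjoint vertices and get $O(n^{\rho-1}n^{-2\rho})$. Both bounds are $o(1/n)$.

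Apply this to $Qf-Pf=P[(f-Pf)w]/Pw$, and note that $Pw\to1$ uniformly. For the $\eta$ belonging to $t$ we obtain
$$E_\omega\big|n^{1/2}(Qf-Pf)-\gamma t\big|\le c\zeta^{1/2}+o(1).\tag{6.5}$$

Now consider the experiment in which $\omega$ is drawn first and the $n'$ labels have means $w(X_i)/\beta$. Given $\omega$, the points with label 1 are independent with distribution $Q$. There are at least $n$ of them with probability tending to one, uniformly in $\omega$. It remains to simulate this experiment from the reference experiment.

*Step 5: the coarse signs.* Condition on the fine signs, and let $w'$ be the mean of $w$ over the coarse signs. Let $\tilde w$ be a copy of $w$ with independent coarse signs. The chi-square divergence of the mixture from the experiment with label means $w'/\beta$ is at most
$$E\exp\Big(n'P\Big[\frac{(w-w')(\tilde w-w')}{w'(\beta-w')}\Big]\Big)-1 .$$

The difference $w-w'$ is the sum of the terms crossed by a coarse link. By (ii), each of them is bilinear in the signs of two coarse links $e,e'$ at disjoint vertices. Given all other signs, its contribution to the exponent is
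$$\sum_{i,j}\Lambda_{ij}\,\omega_{e,i}\,\omega_{e',j}$$
for a $K\times K$ matrix $\Lambda$, where $K\ge\Gamma n^\rho$. By (6.3), $|\Lambda_{ij}|\le cn^\rho/K^2$. The Frobenius norm therefore satisfies $\|\Lambda\|_F\le c/\Gamma$.

Since $\cosh z\le e^{z^2/2}$, the exponential moment of such a form is at most its Gaussian counterpart $\det(I-\Lambda\Lambda^\top)^{-1/2}$. This is at most $\exp\|\Lambda\|_F^2$ when $\|\Lambda\|_F\le1/2$. Hölder's inequality over the boundedly many terms shows that, for large $\Gamma$, the divergence is at most $c/\Gamma^2$. We may thus replace $w$ by $w'$ at a cost $c/\Gamma$ in total variation.

*Step 6: the fine signs.* Join two observations if they lie in the same cell of some fine link. Given the $X_i$, the labels in different components of this graph are independent. An isolated observation has label mean $\bar w(X_i)/\beta$.

Consider a component with $k\ge2$ observations. Each configuration of its labels has probability at least $c^{-k}$. This probability is the mean, over the fine signs, of a sum of at most $c^k$ monomials in the values $h_{l,C}(X_i)$, with coefficients bounded by 1.

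In a monomial, let $o_{l,C}$ count the factors $h_{l,C}$. By the definition of $w'$, these counts agree at the two ends of each coarse link. Reversing all signs of a fine link shows that the mean vanishes unless the counts at its two ends have equal parity. By (i), a monomial with nonzero mean therefore has, for each $l$, all $o_{l,C}$ even or all odd.

Such a monomial depends on $\eta$ only if they are all odd for some $l$. It then contains every $h_{l,C}$ with $C\in S_l$, and is bounded by $c^kn^{-1/2}$. Consequently, the squared Hellinger distance between the laws of these labels under two values of $\eta$ is at most $c^k/n$.

An observation is joined to a given point with probability at most $c/(\Gamma n)$. Counting spanning trees, the expected number of components of size $k$ is at most
$$\binom{n'}{k}k^{k-2}\Big(\frac c{\Gamma n}\Big)^{k-1}\le nc^k\,\Gamma^{1-k}.$$
Squared Hellinger distances are subadditive over independent components. For large $\Gamma$, their expected sum is at most $c/\Gamma$. At a cost $c\Gamma^{-1/2}$ in total variation, we may therefore generate the labels of all non-isolated observations under one fixed value of $\eta$.

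For the isolated observations, replace $\bar w$ by $1+tn^{-1/2}g$. By (6.4), the expected squared Hellinger distance is at most $c\zeta+o(1)$. The resulting experiment arises from the reference experiment by relabelling the non-isolated observations, and this relabelling does not depend on $t$.

*Step 7: conclusion.* Let $T_n$ be any estimator. In the reference experiment, relabel as in Step 6, apply $T_n$ to the first $n$ points with label 1, and put $T=n^{1/2}(T_n-Pf)$. If there are fewer than $n$ such points, put $T=0$. The loss $\ell$ is bounded and Lipschitz. So (6.5) and Steps 5 and 6 give
$$\max_{t\in F}E_t\,\ell(T-\gamma t)\le\sup_{Q\in\mathcal P(P,M,\delta)}nE_Q[(T_n-Qf)^2]+c\big(\Gamma^{-1/2}+\zeta^{1/2}\big)+o(1),$$
uniformly in $T_n$. For $\Gamma$ large and $\zeta$ small, the theorem follows from (6.1). ∎

**Proof of Proposition 4.4:** Choose $\varrho$ with $2/r<\varrho<q/(2rs)$. On each $Z_{ab}$ put a function $\phi_{ab}$ as in (6.2), with $K\asymp n^\varrho$ cells. For fixed $t$ consider the density
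$$w=\prod_{a=1}^r\Big(1+t_an^{-1/(2r)}\varphi(y_a)\prod_{b\ne a}\phi_{ab}\Big),\qquad t_1=t,\quad t_2=\dots=t_r=1.$$
The perturbations have Hölder norm $O(n^{\varrho s/q-1/(2r)})=o(1)$, so $w$ belongs to $\mathcal P(P,M,\delta)$ for large $n$. Put $\chi=\prod_{a<b}\phi_{ab}^2$ and $\mu=\int\chi$. Then $\int fw=\mu tn^{-1/2}$, and $\mu$ is a constant that can be made arbitrarily close to 1.

Expand $E_\omega\prod_iw(X_i)$ according to the sets $B_i\subset\{1,\dots,r\}$ of perturbations chosen at each observation. The terms are orthogonal under $P^n$. Those in which every $B_i$ is empty or full add up to
$$L_t=\prod_i\big(1+tn^{-1/2}(f\chi)(X_i)\big).$$
Those with more than $D_n$ nonempty sets are orthogonal to $T_n$.

Any other term vanishes unless every sign occurs an even number of times. If $k\le D_n$ observations contribute a sign of $\phi_{ab}$, then counting pairings bounds the probability of this event by $(D_n/K)^{k/2}$. The squared norm of the term is therefore at most $\prod_{i:B_i\ne\emptyset}z(|B_i|)$, where
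$$z(j)=(1+t^2)\,n^{-j/r}(D_n/K)^{j(r-j)/2}.$$
We have $nz(r)=1+t^2$, and for $1\le j<r$,
$$nz(j)=n^{(r-j)(1/r-\varrho j/2)+o(1)}\to0.$$
So these squared norms add up to at most $cn\sum_{j<r}z(j)\,(1+O(1/n))^n=o(1)$.

Suppose the maximal risk is at most $R$ along a subsequence, and put $W_n=n^{1/2}T_n$. Then $E_PW_n^2\le R$, and the mean of $W_n$ under the mixture is within $R^{1/2}$ of $\mu t$. The Cauchy–Schwarz inequality and the preceding bound give, for every $t$,
$$|E_P[W_nL_t]-\mu t|\le R^{1/2}+o(1).\tag{6.6}$$
Since $E_PL_1^2\le e$, the case $t=1$ yields $\mu\le R^{1/2}(1+e^{1/2})$. Letting $\mu\to1$ gives $R\ge1/8$.

If $D_n$ is bounded, then $E_P[W_nL_t]$ is a polynomial of bounded degree in $t$. By (6.6) its coefficients are bounded, and every limit polynomial differs from $\mu t$ by a constant. The linear coefficient thus tends to $\mu$. It equals $E_P[W_nn^{-1/2}\sum_i(f\chi)(X_i)]$, which is at most $R^{1/2}$. Hence $R\ge1$. ∎
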